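# Regret Bounds for GP-UCB without Mixtures, Grids or Operator Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

GP-UCB is a standard method for maximizing a function that can only be probed through costly, noisy measurements. Srinivas, Krause, Kakade and Seeger bounded its regret by the maximum information gain, both for Gaussian process (GP) samples and for functions of bounded RKHS norm, and bounded that gain for common kernels. We give short, self-contained proofs of these results, with the original confidence parameters and constants. In the RKHS case, the estimation error is a vector that takes one noise step and is then projected, and a single scalar martingale inequality controls its length. For GP samples on a convex domain, Markov's inequality replaces discretization. The kernel bounds follow from the Taylor polynomial of $e^{is}$.

## 1. Introduction

When each evaluation of an objective is expensive, an optimizer must divide its budget between points that look good and points it knows little about. GP-UCB does so by maximizing an upper confidence bound built from a GP posterior. The main result of Srinivas et al. (2010) is that its regret after $T$ rounds is of order $\sqrt{T\beta_T\gamma_T}$, where $\beta_T$ is the confidence parameter and $\gamma_T$ the maximum information gain. They prove this in three settings (their Theorems 1–3) and make it explicit for linear, Squared Exponential and Matérn kernels (their Theorem 5).

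The passage from confidence intervals to regret is already short, and we keep it. The work lies in three other places: continuous domains, confidence intervals for an RKHS function under adaptive sampling, and bounds on $\gamma_T$. We replace each by an elementary argument (Figure 1).

**Related Work.** The original RKHS proof follows Dani et al. (2008). It truncates a martingale by escape events, applies Freedman's inequality, and removes the truncation by induction. The usual proof today is the method of mixtures, which integrates a family of supermartingales against a Gaussian measure on a function space (Abbasi-Yadkori, 2013; Chowdhury & Gopalan, 2017), or does so in finite dimensions and takes a limit (Whitehouse et al., 2023).

Closest to our argument are one-step recursions for the squared estimation error, which go back to Lai & Wei (1982). Zhou et al. (2021) close such a recursion by induction and Freedman's inequality. Jun & Kim (2024, Appendix C.1) use a regret identity for finite-dimensional online ridge regression and a scalar supermartingale. Martinez-Taboada et al. (2025) exploit, as we do, that the relevant norm shrinks over time, and then invoke a vector-valued inequality of Pinelis. In our proof the recursion is the expansion of a square, and we close it by moving one term to the left-hand side. No operator inverses or rank-one update formulas occur.

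On continuous domains, the analyses we know use grids or chaining (Contal & Vayatis, 2016; Iwazaki, 2025). For the information gain, Vakili et al. (2021) split the kernel into a low-rank part and a small remainder, assuming uniformly bounded eigenfunctions. Janz et al. (2026) point out that this assumption is unverified for the Matérn and Squared Exponential kernels. They obtain sharp rates, using Sobolev sampling inequalities for the former and Chebyshev expansions for the latter. Maran & Szepesvári (2026) and Hu & Simchi-Levi (2026) approximate Fourier features by polynomials on small cells. We use the same low-rank principle, with one global Taylor polynomial for both kernels.

We also borrow three devices from other areas. Giving each noise variable its own coordinate is familiar from the perceptron (Freund & Schapire, 1999) and from kernel regression (Kanagawa et al., 2018). Bounding a martingale's variance by the quantity being estimated is common in the analysis of stochastic gradient descent (Harvey et al., 2019). Shrinking a convex set towards an optimum is the volume argument used for universal portfolios by Blum & Kalai (1999).

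**Summary.** This paper contains:

- A proof of the RKHS regret bound from orthogonal projections and one scalar supermartingale. It also allows $\log$ in place of $\log^3$ in $\beta_t$.
- One lemma that covers GP samples on both finite and convex domains.
- One inequality that bounds $\gamma_T$ for every continuous stationary kernel, and yields rates at least as good as the original ones.

| Step | Srinivas et al. | Later proofs | This paper |
|---|---|---|---|
| Convex domain | Sequence of grids | Grids or chaining | Markov's inequality |
| RKHS confidence | Escape events, induction, Freedman's inequality | Gaussian mixtures, regret identities, or Pinelis' inequality | Projection, one scalar supermartingale |
| Bound on $\gamma_T$ | Submodularity, random grids, operator spectra | Eigenfunction bounds, or sampling inequalities and Chebyshev series | Taylor's theorem for $e^{is}$ |

*Figure 1.* Tools used in the three difficult steps.

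## 2. Problem Statement and Background

In round $t$ a learner picks $x_t\in D$ and observes $y_t=f(x_t)+\varepsilon_t$, where $f:D\to\mathbb R$ is unknown.

**Regret.** Let $x^*$ maximize $f$. We write $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

### 2.1. Gaussian Processes and RKHS's

Fix $\sigma>0$ and a positive semidefinite kernel $k$ with $k(x,x)\le1$. We exclude $k\equiv0$, for which the regret vanishes. With $K_t=[k(x_i,x_j)]_{i,j\le t}$, $\boldsymbol k_t(x)=[k(x_i,x)]_{i\le t}$ and $\boldsymbol y_t=[y_i]_{i\le t}$, define

$$\mu_t(x)=\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol y_t,\qquad \sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol k_t(x).\tag{1}$$

**Gaussian Processes.** In the *GP setting*, $f\sim GP(0,k)$, and the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $f$. If each query is a function of earlier observations, the conditional law of $f(x)$ given $\boldsymbol y_t$ is $N(\mu_t(x),\sigma_t^2(x))$.

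**RKHS.** The reproducing kernel Hilbert space $\mathcal H_k$ contains the functions $k_x=k(x,\cdot)$ and satisfies $\langle g,k_x\rangle_k=g(x)$. In the *RKHS setting*, $f\in\mathcal H_k$ is fixed and $\|f\|_k^2\le B$. The noise satisfies $|\varepsilon_t|\le\sigma$ almost surely and has mean zero given the history $x_1,y_1,\dots,y_{t-1},x_t$.

### 2.2. Information Gain

The maximum information gain is

$$\gamma_T=\sup_{x_1,\dots,x_T\in D}\tfrac12\log\det(I+\sigma^{-2}K_T),\qquad\gamma_0=0.$$

Points may repeat. This is also the reading required by the original proofs, which apply $\gamma_T$ to the sequence of queries.

## 3. GP-UCB Algorithm

Given numbers $0\le\beta_1\le\beta_2\le\cdots$, GP-UCB plays

$$x_t\in\operatorname*{argmax}_{x\in D}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).\tag{2}$$

As usual, we assume that the maxima defining $x^*$ and $x_t$ are attained, and that ties are broken by a fixed measurable rule.

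## 4. Regret Bounds

Theorems 1–3 are those of Srinivas et al. (2010), with the same numbering. Throughout, $\delta\in(0,1)$ and $C_1=8/\log(1+\sigma^{-2})$. Complete proofs are in the Appendix.

**Bounds for a GP Prior.**

**Theorem 1** *In the GP setting with $D$ finite, let $\beta_t=2\log(|D|t^2\pi^2/(6\delta))$. Then*

$$\Pr\left\{R_T\le\sqrt{C_1T\beta_T\gamma_T}\ \ \forall T\ge1\right\}\ge1-\delta.$$

**Theorem 2** *In the GP setting, let $D\subset[0,r]^d$ be compact and convex. Assume that $f$ has differentiable sample paths and that, for some $a,b>0$,*

$$\Pr\left\{\sup\nolimits_{x\in D}|\partial f/\partial x_j|>L\right\}\le ae^{-(L/b)^2}\qquad(L>0,\ j=1,\dots,d).$$

*Let*

$$\beta_t=2\log\frac{2\pi^2t^2}{3\delta}+2d\log\left(t^2dbr\sqrt{\log(4da/\delta)}\right).$$

*Whenever this defines the algorithm, that is, whenever $\beta_1$ is real and nonnegative,*

$$\Pr\left\{R_T\le\sqrt{C_1T\beta_T\gamma_T}+2\ \ \forall T\ge1\right\}\ge1-\delta.$$

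Both proofs consider the set of points that beat $x_t$ by more than the width of its confidence interval. This set has small expected measure. On a finite domain it is therefore likely to be empty, which is the original union bound. On a convex domain it is likely to be too small to contain a shrunken copy of $D$ around $x^*$.

**Bounds for Arbitrary $f$ in the RKHS.**

**Theorem 3** *In the RKHS setting, let $\beta_t=2B+300\gamma_t\log^3(t/\delta)$. Then*

$$\Pr\left\{R_T\le\sqrt{C_1T\beta_T\gamma_T}\ \ \forall T\ge1\right\}\ge1-\delta.$$

*The same holds for every nondecreasing sequence $\beta_t\ge2B+38\gamma_{t-1}\log(t/\delta)$.*

In this statement the logarithm is multiplied by the information gain. The mixture width $\big(\sqrt B+\sqrt{2\gamma_{t-1}+2\log(1/\delta)}\big)^2$ is better for large $\gamma_t$. However, it exceeds the prescribed $\beta_t$ when $B$ and $\gamma_t$ are small, so that route needs a further argument to give Theorem 3 as stated. Our proof has no case distinction. A remark in Appendix B recovers the mixture width as well, for bounded noise.

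## 5. Bounding the Information Gain

### 5.1. Polynomial Approximation

By Bochner's theorem, a continuous stationary kernel on $\mathbb R^d$ with $k(x,x)=1$ is an average of plane waves. On a bounded set, waves of low frequency are close to polynomials, and polynomials of bounded degree form a space of small dimension. This gives the following bound, which takes the place of the eigenvalue estimates in the original proof.

**Theorem 4** *Let $\|x\|\le R$ on $D\subset\mathbb R^d$, where $R>0$, and let $k(x,x')=\mathbb E\,e^{i\omega^\top(x-x')}$ for a random vector $\omega\in\mathbb R^d$. For every integer $m\ge1$,*

$$2\gamma_T\le m^d\log(1+\sigma^{-2}T)+\sigma^{-2}T\left(e^{-2m}+\Pr\left\{\|\omega\|>\frac{m}{e^2R}\right\}\right).$$

### 5.2. Bounds for Common Kernels

For the Squared Exponential kernel with lengthscale $l$, we have $\omega\sim N(0,l^{-2}I)$. For the Matérn kernel with smoothness $\nu$, the density of $\omega$ is proportional to $(2\nu/l^2+\|\omega\|^2)^{-\nu-d/2}$ (Rasmussen & Williams, 2006, Section 4.2.1).

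**Theorem 5** *Let $D\subset\mathbb R^d$ be bounded, with $k(x,x)\le1$ on $D$.*

1. *For the linear kernel $k(x,x')=x^\top x'$: $\gamma_T=\mathcal O(d\log T)$.*
2. *For the Squared Exponential kernel: $\gamma_T=\mathcal O((\log T)^{d+1})$.*
3. *For the Matérn kernel with any $\nu>0$: $\gamma_T=\mathcal O\big(T^{d/(2\nu+d)}(\log T)^{2\nu/(2\nu+d)}\big)$.*

Part 3 implies the original bound $\mathcal O(T^{d(d+1)/(2\nu+d(d+1))}\log T)$, which was stated for $\nu>1$. It is the rate of Vakili et al. (2021), here without their eigenfunction assumption. The sharp rates of Janz et al. (2026) remove the logarithm in part 3 and gain a factor $(\log\log T)^d$ in part 2.

## 6. Conclusions

The guarantees of Srinivas et al. (2010) follow from orthogonal projection, scalar tail bounds and Taylor's theorem, with no loss in hypotheses or constants. The finite Bayesian case was already elementary and is essentially unchanged. Our RKHS argument uses the bounded noise of the original theorem, whereas the method of mixtures also covers unbounded sub-Gaussian noise.

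## References

Abbasi-Yadkori, Y. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2013.

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

Chowdhury, S. R. and Gopalan, A. On kernelized multi-armed bandits. In *ICML*, 2017.

Contal, E. and Vayatis, N. Stochastic process bandits: Upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.

Dani, V., Hayes, T. P., and Kakade, S. M. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

Freund, Y. and Schapire, R. E. Large margin classification using the perceptron algorithm. *Machine Learning*, 37, 1999.

Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

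Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *NeurIPS*, 2025.

Janz, D., Akhavan, A., and Tsybakov, A. B. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

Jun, K.-S. and Kim, J. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. arXiv:2402.07341, 2024.

Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. K. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

Maran, D. and Szepesvári, C. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

Martinez-Taboada, D., Gonzalez, T., and Ramdas, A. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606, 2025.

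Rasmussen, C. E. and Williams, C. K. I. *Gaussian Processes for Machine Learning.* MIT Press, 2006.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010. Long version: arXiv:0912.3995.

Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. In *AISTATS*, 2021.

Whitehouse, J., Wu, Z. S., and Ramdas, A. On the sublinear regret of GP-UCB. In *NeurIPS*, 2023.

Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. In *COLT*, 2021.

## A. Regret Bounds for a Sample from a GP

### A.1. Two Deterministic Lemmas

These lemmas serve both settings. We work in the Hilbert space $\mathcal H_k\oplus\ell^2$, and write $\boldsymbol e_1,\boldsymbol e_2,\dots$ for the standard basis of $\ell^2$. Given any points $x_1,x_2,\dots$, put

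$$\psi_t=k_{x_t}+\sigma\boldsymbol e_t.$$

Let $P_t$ be the orthogonal projection onto $\{\psi_1,\dots,\psi_t\}^\perp$, with $P_0=I$. The Gram matrix of $\psi_1,\dots,\psi_t$ is $K_t+\sigma^2I$, so the normal equations give

$$\langle u,P_tv\rangle=\langle u,v\rangle-[\langle u,\psi_s\rangle]_{s\le t}^\top\,(K_t+\sigma^2I)^{-1}\,[\langle v,\psi_s\rangle]_{s\le t}.\tag{3}$$

Taking $u=v=k_x$ and comparing with (1) shows that $\|P_tk_x\|=\sigma_t(x)$.

**Lemma 1** *For all $T\ge1$,*

$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le\frac{C_1\gamma_T}{4}\qquad\text{and}\qquad\sum_{t\le T}\|P_t\boldsymbol e_t\|^2\le2\gamma_T.$$

**Proof** Let $h_t=1+\sigma^{-2}\sigma_{t-1}^2(x_t)$. The vector $\boldsymbol e_t$ is orthogonal to $k_{x_t}$ and to $\psi_1,\dots,\psi_{t-1}$. Hence the $t$-th Gram–Schmidt vector

$$g_t=P_{t-1}\psi_t=P_{t-1}k_{x_t}+\sigma\boldsymbol e_t$$

satisfies $\|g_t\|^2=\sigma^2h_t$ and $\langle g_t,\boldsymbol e_t\rangle=\sigma$. The Gram determinant equals $\prod_t\|g_t\|^2$, so

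$$\sum_{t\le T}\log h_t=\log\det(I+\sigma^{-2}K_T)\le2\gamma_T.\tag{4}$$

Since $\sigma_{t-1}^2(x_t)\le1$, concavity gives $\log h_t\ge\sigma_{t-1}^2(x_t)\log(1+\sigma^{-2})$, which proves the first claim. For the second,

$$\|P_t\boldsymbol e_t\|^2=1-\frac{\langle g_t,\boldsymbol e_t\rangle^2}{\|g_t\|^2}=1-\frac1{h_t}\le\log h_t.\qquad∎$$

The identity in (4) also shows that $0<\gamma_1\le\gamma_2\le\cdots$. The next lemma is the optimism argument of Srinivas et al. (2010). Write $\Delta_t=2\beta_t^{1/2}\sigma_{t-1}(x_t)$.

**Lemma 2** *GP-UCB satisfies $\sum_{t\le T}\Delta_t\le\sqrt{C_1T\beta_T\gamma_T}$. Moreover, $f(x)-f(x_t)\le\Delta_t$ whenever*

$$f(x)\le\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\quad\text{and}\quad f(x_t)\ge\mu_{t-1}(x_t)-\beta_t^{1/2}\sigma_{t-1}(x_t).\tag{5}$$

**Proof** By Cauchy–Schwarz, $(\sum_{t\le T}\Delta_t)^2\le4T\beta_T\sum_{t\le T}\sigma_{t-1}^2(x_t)$, and Lemma 1 gives the first claim. Under (5), the rule (2) gives $f(x)\le\mu_{t-1}(x_t)+\beta_t^{1/2}\sigma_{t-1}(x_t)\le f(x_t)+\Delta_t$. ∎

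### A.2. Finite and General Decision Sets

Let $\rho$ be the uniform probability measure on $D$. For convex $D$, this means normalized volume in the affine hull of $D$. Define

$$S_t=\{x\in D: f(x)>f(x_t)+\Delta_t\}.$$

**Lemma 3** *In the setting of Theorem 1 or 2, $\Pr\{\rho(S_t)\ge1/N\}\le Ne^{-\beta_t/2}$ for every $N>0$.*

**Proof** Fix $x$ and condition on $\boldsymbol y_{t-1}$, which determines $x_t$. A standard normal variable exceeds $c\ge0$ with probability at most $\frac12e^{-c^2/2}$. So each inequality in (5) fails with probability at most $\frac12e^{-\beta_t/2}$, and Lemma 2 gives $\Pr\{x\in S_t\}\le e^{-\beta_t/2}$.

The process $f$ is jointly measurable, since $D$ is finite or its paths are continuous. Integrating over $x$ gives $\mathbb E\,\rho(S_t)\le e^{-\beta_t/2}$. Now apply Markov's inequality. ∎

**Proof of Theorem 1** Take $N=|D|$. Then $S_t$ is nonempty with probability at most $6\delta/(\pi^2t^2)$, and these numbers sum to $\delta$. If all $S_t$ are empty, then $r_t\le\Delta_t$ for all $t$, and Lemma 2 bounds the sum. ∎

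**Proof of Theorem 2** Put $L=b\sqrt{\log(4da/\delta)}$ and $\tau_t=t^2drL$. With probability at least $1-\delta/4$, all $d$ partial derivatives are bounded by $L$ on $D$. By convexity of $D$, we then have

$$f(x^*)-f(x)\le L\|x-x^*\|_1\qquad\forall x\in D.\tag{6}$$

The choice of $\beta_t$ says that $\tau_t^de^{-\beta_t/2}=3\delta/(2\pi^2t^2)$. By Lemma 3, with probability at least $1-\delta/4$ we have $\rho(S_t)<\tau_t^{-d}$ for all $t$. Assume both events.

If $\tau_t\ge1$, the set $x^*+(D-x^*)/\tau_t$ lies in $D$ and has measure at least $\tau_t^{-d}$. It therefore contains a point $x\notin S_t$. Since $\|x-x^*\|_1\le dr/\tau_t$, (6) gives

$$r_t\le Ldr/\tau_t+f(x)-f(x_t)\le t^{-2}+\Delta_t.$$

If $\tau_t<1$, (6) alone gives $r_t\le Ldr<t^{-2}$. Sum over $t$, using Lemma 2 and $\sum_tt^{-2}<2$. ∎

## B. Regret Bound for a Function in the RKHS

### B.1. A Scalar Martingale Inequality

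Let $\xi_t=\varepsilon_t/\sigma$, and let $\alpha_t$ be any real random variable determined by the history $x_1,y_1,\dots,y_{t-1},x_t$. We use two textbook facts.

- *Hoeffding's lemma.* If $\xi\in[-1,1]$ has mean zero, then $\mathbb Ee^{c\xi}\le e^{c^2/2}$ for all real $c$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

Fix $\lambda,u>0$. By the first fact, $\exp\sum_{s\le t}(\lambda\alpha_s\xi_s-\lambda^2\alpha_s^2/2)$ is a supermartingale. By the second, with probability at least $1-e^{-u}$,

$$2\sum_{s\le t}\alpha_s\xi_s\le\lambda\sum_{s\le t}\alpha_s^2+\frac{2u}{\lambda}\qquad\forall t\ge0.\tag{7}$$

### B.2. Proof of Theorem 3

**Lemma 4** *In the RKHS setting, fix $T\ge1$ and $u>0$. With probability at least $1-e^{-u}$,*

$$|f(x)-\mu_T(x)|^2\le\big(2B+(4+16u)\gamma_T\big)\,\sigma_T^2(x)\qquad\forall x\in D.$$

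**Proof** The vector $v_t=f+\sum_{s\le t}\xi_s\boldsymbol e_s$ satisfies $\langle v_t,\psi_s\rangle=y_s$ for $s\le t$. Put $w_t=P_tv_t$. By (3) and (1), $f(x)-\mu_t(x)=\langle k_x,w_t\rangle=\langle P_tk_x,w_t\rangle$. Hence

$$|f(x)-\mu_t(x)|\le\|w_t\|\,\sigma_t(x).\tag{8}$$

We have $w_0=f$, and $P_tP_{t-1}=P_t$ gives $w_t=P_t(w_{t-1}+\xi_t\boldsymbol e_t)$. Expanding the square and using $\xi_t^2\le1$,

$$\|w_t\|^2\le\|P_tw_{t-1}\|^2+2\alpha_t\xi_t+\|P_t\boldsymbol e_t\|^2,\qquad\alpha_t:=\langle w_{t-1},P_t\boldsymbol e_t\rangle.\tag{9}$$

The projection $P_t$ depends only on $x_1,\dots,x_t$. So $\alpha_t$ is determined by the history, and (7) applies.

Let $W=\max_{0\le t\le T}\|w_t\|^2$, which is finite. By Cauchy–Schwarz and Lemma 1, $\sum_{t\le T}\alpha_t^2\le2\gamma_TW$. Use $\|P_tw_{t-1}\|\le\|w_{t-1}\|$ in (9), and sum up to an index at which $W$ is attained. On the event (7), this and Lemma 1 give

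$$W\le B+2\gamma_T+2\lambda\gamma_TW+2u/\lambda.$$

With the deterministic choice $\lambda=1/(4\gamma_T)$, the third term is $W/2$. Therefore $W\le2B+(4+16u)\gamma_T$, and (8) completes the proof. ∎

**Proof of Theorem 3** Suppose that $\beta_t\ge2B+38\gamma_{t-1}\log(t/\delta)$. For each $t\ge2$, apply Lemma 4 with $T=t-1$ and $u=\log(t^2/\delta)$. Since $u\le2\log(t/\delta)$ and $4<6\log2$, we have $4+16u\le38\log(t/\delta)$. The failure probabilities sum to $\sum_{t\ge2}\delta/t^2<\delta$. Round $t=1$ is covered by (8) and $\|w_0\|^2\le B$.

Thus, with probability at least $1-\delta$, (5) holds for all $t$ and $x$. Taking $x=x^*$ in Lemma 2 gives the regret bound.

Finally, $2B+300\gamma_t\log^3(t/\delta)$ is nondecreasing and satisfies the assumed inequality. For $t=1$ this is because $\gamma_0=0$, and for $t\ge2$ because $300\log^22>38$. ∎

**Remark.** The following is not needed for Theorem 3. Since $w_{t-1}\perp\boldsymbol e_t$, we have $\alpha_t=-\langle(I-P_t)w_{t-1},\boldsymbol e_t\rangle$. Pythagoras then gives $\|P_tw_{t-1}\|^2\le\|w_{t-1}\|^2-\alpha_t^2$. Insert this in (9), sum, and take $\lambda=1$ in (7). The terms $\alpha_s^2$ cancel, so with probability at least $1-\delta$,

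$$\|w_t\|^2\le B+2\gamma_t+2\log(1/\delta)\qquad\forall t\ge0.$$

This is no larger than the mixture width. The cancellation is the counterpart of the ridge regression argument of Jun & Kim (2024).

## C. Bounds on Information Gain

Fix $x_1,\dots,x_T\in D$ and write $K=K_T$.

**Lemma 5** *Let $V\subset\mathbb R^T$ be a subspace, and let $Q$ be the orthogonal projection onto $V^\perp$. Then*

$$\log\det(I+\sigma^{-2}K)\le(\dim V)\log(1+\sigma^{-2}T)+\sigma^{-2}\operatorname{tr}(QK).$$

**Proof** Join orthonormal bases of $V$ and $V^\perp$ into a basis $q_1,\dots,q_T$. Hadamard's inequality bounds the determinant of a positive definite matrix by the product of its diagonal entries. So the left side is at most $\sum_j\log(1+\sigma^{-2}q_j^\top Kq_j)$. For $q_j\in V$, use $q_j^\top Kq_j\le\operatorname{tr}K\le T$. For $q_j\in V^\perp$, use $\log(1+s)\le s$. ∎

**Proof of Theorem 4** Let $V$ consist of the vectors $[p(x_t)]_{t\le T}$, where $p$ is a real polynomial of total degree less than $m$. Then $\dim V\le m^d$. By linearity, $Q$ also annihilates such vectors when $p$ has complex coefficients.

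Put $z=[e^{i\omega^\top x_t}]_{t\le T}$. Then $K=\mathbb E\,zz^*$, so $\operatorname{tr}(QK)=\mathbb E\|Qz\|^2$. For real $s$ with $|s|\le m/e^2$, Taylor's theorem and $m!\ge(m/e)^m$ give

$$\Big|e^{is}-\sum_{j<m}\frac{(is)^j}{j!}\Big|\le\frac{|s|^m}{m!}\le e^{-m}.$$

If $\|\omega\|\le m/(e^2R)$, this applies to every $s=\omega^\top x_t$. As $Q$ annihilates the polynomial part, $\|Qz\|^2\le Te^{-2m}$. For all other $\omega$, we have $\|Qz\|^2\le\|z\|^2=T$. Take expectations and apply Lemma 5. The resulting bound does not depend on the points. ∎

**Proof of Theorem 5**

*Linear kernel.* The range $V$ of $K$ has dimension at most $d$, and $QK=0$. Lemma 5 gives $2\gamma_T\le d\log(1+\sigma^{-2}T)$.

*Squared Exponential kernel.* Since $\omega$ is Gaussian, $\mathbb E\exp(e^2R\|\omega\|)<\infty$. By Markov's inequality, the probability in Theorem 4 is $\mathcal O(e^{-m})$. Take $m=\lceil\log T\rceil$.

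*Matérn kernels.* The density of $\omega$ is $\mathcal O(\|\omega\|^{-2\nu-d})$, so the probability in Theorem 4 is $\mathcal O(m^{-2\nu})$. Thus $\gamma_T=\mathcal O(m^d\log T+Tm^{-2\nu})$. Take $m=\lceil(T/\log T)^{1/(2\nu+d)}\rceil$. ∎
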